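# Dimension-free solvability of Lipschitz monotone complementarity problems and its characterization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the absolute norms in which a monotone complementarity problem can be solved with a number of function evaluations that does not depend on the dimension. The map is continuously differentiable, monotone and Lipschitz on the whole space, a bound on one solution is known, methods are deterministic, and the accuracy $\varepsilon$ is measured by a penalized merit function. Exactly one of three cases occurs: the complexity is polynomially bounded in $1/\varepsilon$, it is $\exp(\varepsilon^{-\Theta(1)})$, or it is infinite for small $\varepsilon$. The case is decided by whether disjointly supported vectors span uniform copies of $\ell_\infty^k$ or $\ell_1^k$. We also treat arbitrary norms, for variational inequalities over sets given by a linear minimization oracle. There, dimension-free solution is possible if and only if it is possible for skew-symmetric linear maps. One derivative-free algorithm, which never uses the norm, is dimension-free whenever any deterministic method is. In particular, it is dimension-free for the spectral norm.

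**Keywords** Complementarity problem · Penalized merit function · Derivative-free algorithm · Oracle complexity · Banach lattice

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Unless stated otherwise, $F$ is continuously differentiable and satisfies

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|_*\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^n, \tag{2}$$

where $\|\cdot\|$ is a norm and $\|\cdot\|_*$ is its dual.

Monotonicity makes it possible to decrease a merit function using values of $F$ alone [4, 21]. Chen, Huang and She [5] gave such a method for merit functions containing the penalty $(x_iF_i(x))_+$. They proved convergence for strongly monotone $F$ and left convergence rates for future work. Their error bound is obtained through the quantities $(x_iF_i(x))_+$ and $(-F_i(x))_+$, and we measure accuracy by the same quantities:

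$$\Psi(x):=\sum_{i=1}^n(x_iF_i(x))_++\|(-F(x))_+\|_*,\qquad x\ge0. \tag{3}$$

Derivative-free methods are meant for large problems. We therefore ask when they can have a convergence rate independent of $n$.

For gradient maps, the Frank–Wolfe method has such a rate in every norm [15]. Guzmán and Nemirovski [11] showed that it is nearly optimal on the cube. For general monotone maps, the standard bounds require a uniformly convex prox-function. This covers mirror-prox [18] and the $\ell_p$ methods of [6, 20]. For example, [6] obtains a residual $\varepsilon$ for unconstrained problems with $O(\varepsilon^{-p})$ evaluations when $2<p<\infty$. These arguments give no dimension-free bound for the maximum norm or the spectral norm. Convergence of Frank–Wolfe for monotone maps is studied in [14]. We know of no earlier characterization of the norms that admit a dimension-free bound.

Fix an *absolute* norm on the finitely supported sequences, meaning that $|x|\le|y|$ implies $\|x\|\le\|y\|$, and restrict it to each $\mathbb R^n$. Consider the problems (1)–(2) with $L=1$ that have a solution of norm at most one. Let $N(\varepsilon)$ be the least number of evaluations of $F$ with which, in every dimension, a deterministic method can find $x\ge0$ with $\Psi(x)\le\varepsilon$. Evaluations may be made anywhere in $\mathbb R^n$. Theorem 5.1 gives the following classification for small $\varepsilon$.

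| Disjoint vectors span, uniformly for all $k$ | Complexity | Example |
|---|---|---|
| neither $\ell_1^k$ nor $\ell_\infty^k$ | $N(\varepsilon)\le\varepsilon^{-C}$ | $\ell_p$, $1<p<\infty$ |
| $\ell_\infty^k$ but not $\ell_1^k$ | $\exp(c\varepsilon^{-1/2})\le N(\varepsilon)\le\exp(\varepsilon^{-C})$ | $\ell_\infty$, $\ell_\infty(\ell_2)$, $\ell_2(\ell_\infty)$ |
| $\ell_1^k$ | $N(\varepsilon)=\infty$ | $\ell_1$ |

The first row follows from standard ideas. The main point is the upper bound in the second row, which shows that uniform convexity is not the boundary of dimension-free solvability.

That bound comes from an argument valid in all norms. For variational inequalities over sets given by a linear minimization oracle, Theorem 4.2 shows that skew-symmetric *linear* maps are the only obstruction. It also shows that a single algorithm succeeds whenever this obstruction is absent.

The obstruction is a finite form of Grothendieck's double limit criterion [10]. It appears in Gossez's skew operator on $\ell_1$ [9]. The closest precedent for our criterion is the work of Bauschke and Borwein [1], who related the pathologies of continuous linear monotone operators to their skew parts and to complemented copies of $\ell_1$. Our results concern nonlinear maps and are quantitative.

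Section 2 collects preliminary facts. Section 3 studies the obstruction, which we call a ladder. Section 4 presents the algorithm and the characterization for arbitrary norms. Section 5 proves the classification, and Sect. 6 concludes.

Absolute values, powers, maxima and positive parts of vectors are taken coordinatewise. We write $DH$ for the Jacobian of $H$, $\mathbf 1$ for the vector of ones, and $\log$ for the natural logarithm. Lipschitz constants of maps from a space to its dual are understood as in (2).

## 2 Preliminaries

For a nonempty compact convex set $K$, the gap function is

$$G_K(x):=\max_{u\in K}\langle F(x),x-u\rangle,\qquad x\in K.$$

A linear minimization oracle for $K$ receives $y$ and returns some minimizer of $\langle y,\cdot\rangle$ over $K$.

**Definition 2.1** Let $X=(\mathbb R^n,\|\cdot\|)$. A *$c$-solver for $X$* is a deterministic method that accesses $F$ through its values and $K$ through a linear minimization oracle, and returns $x\in K$ with
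$$G_K(x)\le cLD^2$$
whenever (2) holds and $\operatorname{diam}K\le D$. Its *cost* is the largest total number of oracle calls it makes.

**Lemma 2.1** *Let the norm be absolute.*

(a) *If $x,u\ge0$ and $\|u\|\le1$, then $\Psi(x)\ge\langle F(x),x-u\rangle$.*

(b) *If the NCP has a solution $x^*$ with $\|x^*\|\le1$, then $\Psi\le2G_K$ on $K=\{x\ge0:\|x\|\le2\}$.*

*Proof* Part (a) is immediate from (3). For (b), put $\beta=\|(-F(x))_+\|_*$, so that $G_K(x)=\langle F(x),x\rangle+2\beta$. Monotonicity gives $\langle F(x),x\rangle\ge\langle F(x),x^*\rangle\ge-\beta$. Hence $\beta\le G_K(x)$. Also,
$$\sum_i(x_iF_i(x))_+=\langle F(x),x\rangle+\langle(-F(x))_+,x\rangle\le G_K(x).\qquad\square$$

For finitely supported probability measures $\mu,\nu$, write

$$\bar x_\mu=\int x\,d\mu,\qquad \bar F_\mu=\int F\,d\mu,\qquad \ell_\mu(v)=\int\langle F(x),x-v\rangle\,d\mu(x),$$

and

$$\Gamma(\mu,\nu):=\iint\langle F(x)-F(x'),x-x'\rangle\,d\mu(x)\,d\nu(x')=\ell_\mu(\bar x_\nu)+\ell_\nu(\bar x_\mu)\ge0. \tag{4}$$

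The next lemma is a Lipschitz form of the transportation formula for enlargements of monotone operators [3]. It says that $F$ is nearly affine where the monotonicity inequality is nearly tight.

**Lemma 2.2** *If $L=1$, then $\|F(\bar x_\nu)-\bar F_\nu\|_*^2\le2\Gamma(\nu,\nu)$.*

*Proof* For every $z\in\mathbb R^n$,
$$0\le\int\langle F(x)-F(z),x-z\rangle\,d\nu=\tfrac12\Gamma(\nu,\nu)-\langle\bar F_\nu-F(z),z-\bar x_\nu\rangle.$$
Let $\delta=\|\bar F_\nu-F(\bar x_\nu)\|_*$, and choose a unit vector $e$ with $\langle\bar F_\nu-F(\bar x_\nu),e\rangle=\delta$. At $z=\bar x_\nu+\delta e/2$, the last inner product in the display is at least $\delta^2/4$. □

**Definition 2.2** Let $p\in\{1,\infty\}$. An absolute norm on the finitely supported sequences *contains $\ell_p$-blocks* if, for every $k$, there are disjointly supported vectors $b^1,\dots,b^k\ge0$ with

$$\tfrac12\|a\|_p\le\Big\|\sum_i a_ib^i\Big\|\le\|a\|_p\qquad\text{for all }a\in\mathbb R^k. \tag{5}$$

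An absolute norm is *$r$-convex with constant $\kappa$* if, for all finite families of vectors,
$$\Big\|\Big(\sum_i|v^i|^r\Big)^{1/r}\Big\|\le\kappa\Big(\sum_i\|v^i\|^r\Big)^{1/r}.$$

We quote three facts about Banach lattices.

**Lemma 2.3**

(a) *An absolute norm without $\ell_1$-blocks is $r$-convex for some $r\in(1,2]$* [17, 1.f.7 and 1.f.12].

(b) *If it also has no $\ell_\infty$-blocks, there are $q\ge2$, $\gamma\in(0,1]$ and a continuous convex function $\omega$, with $0\le\omega(u)\le1$ for $\|u\|\le2$, such that*
$$\omega\big(\tfrac{u+v}2\big)\le\tfrac12\omega(u)+\tfrac12\omega(v)-\gamma\|u-v\|^q.$$
*One may take a multiple of the $q$th power of an equivalent norm* ([17, 1.d.8, 1.f.1, 1.f.7 and 1.f.12] *and* [2]).

(c) *(Krivine's form of Grothendieck's inequality* [17, 1.f.14].*) If $X$ has an absolute norm and $A:X\to X^*$ is linear with $\|A\|\le1$, then*
$$\Big\|\Big(\sum_i|Av^i|^2\Big)^{1/2}\Big\|_*\le2\Big\|\Big(\sum_i|v^i|^2\Big)^{1/2}\Big\|.$$

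## 3 Ladders and their properties

We define a linear obstruction and a nonlinear version of it. We then compare the two, and bound the nonlinear one directly for $r$-convex norms.

**Definition 3.1** For $\theta>0$, the *ladder index* $\lambda_X(\theta)$ is the supremum of the integers $m$ for which there are vectors $v^1,\dots,v^m$ in the unit ball of $X$ and a skew-symmetric bilinear form $B$ on $X$, of norm at most one, with
$$B(v^j,v^k)\ge\theta\qquad\text{for all }j<k.$$

**Definition 3.2** An *$(m,\theta,\eta)$-ladder* in $X$ consists of vectors $v^1,\dots,v^m$ in the unit ball of $X$, vectors $y^1,\dots,y^m$ in the unit ball of $X^*$, and a continuously differentiable 1-Lipschitz map $H:X\to X^*$, such that

$$\operatorname{sgn}(j-k)\,\langle y^j,v^k\rangle\ge\theta\qquad(j\ne k) \tag{6}$$

and

$$\Big\|H\Big(\sum_jt_jv^j\Big)-\sum_jt_jy^j\Big\|_*\le\eta\qquad\Big(t\ge0,\ \sum_jt_j\le1\Big). \tag{7}$$

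Deleting some of the pairs $(v^j,y^j)$ leaves a ladder with the same $\theta$ and $\eta$. Our first lemma averages the Jacobian, an idea that goes back to Lindenstrauss [16].

**Lemma 3.1** *If $X$ has an $(m,\theta,\eta)$-ladder and $\theta>2m\eta$, then $\lambda_X(\theta-2m\eta)\ge m$.*

*Proof* Let $t$ be uniform on $[0,1/m]^m$ and put $A=\mathbb E\,DH(\sum_jt_jv^j)$. Then $\|A\|\le1$. Integrating with respect to $t_j$ and using (7) at both endpoints gives $\|Av^j-y^j\|_*\le2m\eta$. By (6), the form
$$B(v,w)=\tfrac12\big(\langle Aw,v\rangle-\langle Av,w\rangle\big)$$
satisfies $B(v^j,v^k)\ge\theta-2m\eta$ for $j<k$. □

We bound the length of ladders by random binary search. For independent uniform signs $\sigma_1,\dots,\sigma_d$, put

$$j_i=2^d-\sum_{l<i}\sigma_l2^{d-l}\quad(1\le i\le d),\qquad k=2^d-\sum_{l\le d}\sigma_l2^{d-l}. \tag{8}$$

These are distinct indices in $\{1,\dots,2^{d+1}-1\}$. The index $j_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$, and $\operatorname{sgn}(j_i-k)=\sigma_i$.

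**Lemma 3.2** *Suppose that every bilinear form of norm at most one on $X$ can be written as $\langle Uv,Vw\rangle$, where $U,V$ map linearly into a Hilbert space and $\|U\|\|V\|\le\kappa$. Then $\lambda_X(\theta)\le2^{\kappa^2/\theta^2+2}$.*

*Proof* If $\lambda_X(\theta)\ge2^{d+1}-1$, then (8) and orthogonality give
$$\theta d\le\mathbb E\sum_i\sigma_iB(v^k,v^{j_i})\le\|U\|\,\mathbb E\Big\|\sum_i\sigma_iVv^{j_i}\Big\|\le\kappa\sqrt d.$$
This is impossible for $d=\lfloor\kappa^2/\theta^2\rfloor+1$. □

Lemma 3.1 needs $\eta$ to be small compared with $1/m$. For absolute norms we can remove this restriction. In the rest of this section, the norm is absolute and $r$-convex with constant $\kappa$, where $1<r\le2$, and $r'=r/(r-1)$.

**Lemma 3.3** *For any $d$ distinct indices $j_1,\dots,j_d$ of an $(m,\theta,\eta)$-ladder,*
$$\big\|\max_i|y^{j_i}|\big\|_*\le3\kappa d^{1/r}+6d\eta.$$

*Proof* Relabel the indices as $1,\dots,d$, and call the left side $W$. Choose $z\ge0$ with $\|z\|\le1$ and $\langle\max_i|y^i|,z\rangle=W$. Assign each coordinate to an index attaining the maximum, and give it the corresponding sign. This yields disjointly supported vectors $e^i$ with
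$$\sum_i|e^i|\le z,\qquad \sum_i\langle y^i,e^i\rangle=W.$$

Let $t$ be uniform on $[0,1]^d$. Put $v=d^{-1}\sum_it_iv^i$ and $e=\sum_i(t_i-\frac12)e^i$. Since $\|e\|\le\frac12$, (7) gives
$$\mathbb E\langle H(v),e\rangle\ge\frac W{12d}-\frac\eta2.$$
Integration by parts in each $t_i$ gives
$$\mathbb E\langle H(v),e\rangle=\mathbb E\sum_i\langle DH(v)u^i,e^i\rangle,\qquad u^i=\frac{t_i(1-t_i)}{2d}\,v^i.$$
Here $\|u^i\|\le1/(8d)$. By disjointness, Lemma 2.3(c) and $r\le2$,
$$\sum_i\langle DH(v)u^i,e^i\rangle\le\Big\|\Big(\sum_i|DH(v)u^i|^2\Big)^{1/2}\Big\|_*\le2\Big\|\Big(\sum_i|u^i|^r\Big)^{1/r}\Big\|\le\frac{\kappa d^{1/r}}{4d}.$$
Comparing the two estimates proves the lemma. □

**Lemma 3.4** *Let $z$ be a function of $\sigma_1,\dots,\sigma_d$ with $\|z\|\le1$. For each $i$, let $Y_i$ be a function of $\sigma_1,\dots,\sigma_{i-1}$ with $\|Y_i\|_*\le1$. Then, for every $\delta>0$,*
$$\mathbb E\sum_{i=1}^d\sigma_i\langle Y_i,z\rangle\le\frac1\delta\,\mathbb E\big\|\max_i|Y_i|\big\|_*+r'\kappa\,\delta^{1/r'}d.$$

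*Proof* Let $\mathbb E_i$ denote expectation conditional on $\sigma_1,\dots,\sigma_i$. Put
$$Z_i=(\mathbb E_{i-1}|z|^r)^{1/r},\qquad W_i=\max_{l\le i}|Y_l|,\qquad W_0=0.$$
By $r$-convexity, $\|Z_i\|\le\kappa$.

Fix one coordinate and use the same letters for the scalar entries. For $a>0$, put
$$z_a=\operatorname{sgn}(z)1_{\{|z|>a\}},\qquad b_i=\mathbb E_{i-1}(\sigma_iz_a).$$
The martingale differences of $z_a$ are $\sigma_ib_i$, so $\mathbb E_{l-1}\sum_{i\ge l}b_i^2\le\mathbb E_{l-1}z_a^2$. The increment $W_l-W_{l-1}\ge0$ depends only on $\sigma_1,\dots,\sigma_{l-1}$. Therefore
$$\mathbb E\sum_iW_ib_i^2=\mathbb E\sum_l(W_l-W_{l-1})\sum_{i\ge l}b_i^2\le\mathbb E\big(W_d1_{\{|z|>a\}}\big).$$
Markov's inequality gives $|b_i|\le(Z_i/a)^r$. Hence
$$|b_iY_i|\le\delta^{-1}W_ib_i^2+|Y_i|\min\{\delta,(Z_i/a)^r\}.$$
Now $z=\int_0^\infty z_a\,da$ and $\int_0^\infty\min\{\delta,(Z_i/a)^r\}\,da=r'\delta^{1/r'}Z_i$. It follows that
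$$\mathbb E\sum_i\sigma_iY_iz\le\delta^{-1}\mathbb E(W_d|z|)+r'\delta^{1/r'}\sum_i\mathbb E(|Y_i|Z_i).$$
Sum over the coordinates and use the norm bounds on $z$, $Y_i$ and $Z_i$. □

**Proposition 3.1** *If $X$ has a $(2^{d+1}-1,\theta,\eta)$-ladder, then for every $\delta>0$,*
$$\theta\le\frac{3\kappa d^{-1/r'}+6\eta}{\delta}+r'\kappa\,\delta^{1/r'}.$$

*Proof* With the indices (8), take $Y_i=y^{j_i}$ and $z=v^k$. By (6), $\sigma_i\langle Y_i,z\rangle\ge\theta$ for every $i$. Apply Lemmas 3.4 and 3.3 and divide by $d$. □

## 4 Algorithm and its convergence

The algorithm improves a solver by calling it on slightly contracted copies of $K$. Contracted sets are also used for convex minimization in [7]. We choose the centres of contraction by the regret matching rule of Hart and Mas-Colell [13].

**Algorithm 4.1** (A recursive derivative-free algorithm) *Given an integer $h\ge4$, set*
$$s=1/h,\qquad M=h2^h,\qquad T=9h^2M.$$
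*Return $\mathcal S_{h^2}(K)$, where the procedures $\mathcal S_l$ are defined as follows.*

*The procedure $\mathcal S_0(K)$ obtains a point $z\in K$ from the oracle and returns a minimizer of $\langle F(z),\cdot\rangle$ over $K$. The procedure $\mathcal S_{l+1}(K)$ has three steps.*

**Step 0** *Compute $\bar x^1=\mathcal S_l(K)$.*

**Step 1** *For $k=2,\dots,M$, set $R=0\in\mathbb R^{k-1}$ and repeat the following $T$ times.*

- *Let $\pi$ be the probability vector proportional to $R_+$, or the uniform vector if $R_+=0$.*
- *Put $u=\sum_{j<k}\pi_j\bar x^j$ and compute $x=\mathcal S_l\big(su+(1-s)K\big)$.*
- *Add $\langle F(x),u-\bar x^j\rangle$ to $R_j$ for each $j<k$.*

*After these $T$ repetitions, let $\bar x^k$ be the mean of the $T$ points $x$.*

**Step 2** *Among all points returned by $\mathcal S_l$ in Steps 0 and 1, return one with the least value of $G_K$.*

Neither the norm nor $L$ is used. One linear minimization over a contracted set costs one over $K$, and one value of $G_K$ costs two oracle calls. The costs therefore satisfy $N_0=3$ and $N_{l+1}\le MT(N_l+2)$. For an absolute constant $C$,

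$$N_{h^2}\le\exp(Ch^3). \tag{9}$$

The procedure $\mathcal S_0$ is a 1-solver, because its output $x$ satisfies
$$\langle F(x),x-u\rangle\le\langle F(x)-F(z),x-u\rangle\le LD^2\qquad(u\in K).$$
The next proposition is the central step: a failure to improve produces a ladder.

**Proposition 4.1** *Let $12s<c\le1+s$, and suppose that $\mathcal S_l$ is a $c$-solver for $X$. Then either $\mathcal S_{l+1}$ is a $(c-s^2)$-solver for $X$, or $X$ has a $(2^h-1,\;c-12s,\;\sqrt{10s})$-ladder.*

*Proof* Consider a run in which the first alternative fails. Dividing the norm by $D$ and $F$ by $LD^2$, we may take $L=D=1$ in the analysis. The rescaled space is isometric to $X$. Call the points returned by $\mathcal S_l$ in Steps 0 and 1 *outputs*. Every output has gap greater than $c-s^2$.

An output $x$ of Step 1 with centre $u$ satisfies

$$(1-s)G_K(x)+s\langle F(x),x-u\rangle\le c(1-s)^2, \tag{10}$$

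since the left side is its gap on $su+(1-s)K$.

We first show by induction that every output has gap at most $c+s$. This holds in Step 0. For an earlier output $x'$, monotonicity gives
$$\langle F(x),x'-x\rangle\le\langle F(x'),x'-x\rangle\le c+s.$$
The centre $u$ is a convex combination of earlier outputs. Hence (10) gives
$$(1-s)G_K(x)\le c(1-s)^2+s(c+s)\le(1-s)(c+s),$$
where the last inequality is equivalent to $cs\le1-2s$. This completes the induction. It also shows that $|\langle F(x),x-v\rangle|\le c+s\le\frac32$ for every output $x$ and every $v$ in the convex hull of the outputs.

Next, (10) and $G_K(x)>c-s^2$ give

$$\langle F(x),x-u\rangle\le-(1-s)(c-s)\le-c+2s. \tag{11}$$

Fix a stage $k$. Each increment $\Delta_j=\langle F(x),u-\bar x^j\rangle$ has absolute value at most 3, and $\langle R_+,\Delta\rangle=0$ by the choice of $u$. Thus
$$\|(R+\Delta)_+\|_2^2\le\|R_++\Delta\|_2^2\le\|R_+\|_2^2+9M.$$
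At the end of the stage, $R_j\le3\sqrt{MT}=sT$ for all $j<k$.

Let $\mu_k$ be the empirical distribution of the outputs of stage $k$, and let $\mu_1$ be the point mass at $\bar x^1$. Averaging (11) and adding $R_j/T$, we obtain, for $j<k$,
$$\ell_{\mu_k}(\bar x^j)\le-c+3s.$$
The gap bound gives $\ell_{\mu_j}(\bar x^k)\le c+s$. By (4), the sum of these two quantities is nonnegative. Therefore
$$\Gamma(\mu_j,\mu_k)\le4s,\qquad\big|\ell_{\mu_j}(\bar x^k)-c\operatorname{sgn}(k-j)\big|\le3s\qquad(j\ne k).$$
Also $\Gamma(\mu_j,\mu_j)\le1$, because $L=D=1$.

Average the measures $\mu_k$ in consecutive groups of $h$. This gives $\nu_0,\dots,\nu_m$ with $m=2^h-1$. Write $x^j=\bar x_{\nu_j}$ and $\ell_j=\ell_{\nu_j}$. Within a group, $2\ell_j(x^j)=\Gamma(\nu_j,\nu_j)\le4s+1/h$. Hence, for all $j,k$, including $j=k$,

$$\Gamma(\nu_j,\nu_k)\le5s,\qquad\big|\ell_j(x^k)-c\operatorname{sgn}(k-j)\big|\le3s. \tag{12}$$

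For $1\le j\le m$, define
$$v^j=x^j-x^0,\qquad y^j=\bar F_{\nu_j}-\bar F_{\nu_0},\qquad H(v)=F(x^0+v)-\bar F_{\nu_0}.$$
The vectors $v^j$ and $y^j$ have norm at most one. Every mixture $\nu$ of $\nu_0,\dots,\nu_m$ has $\Gamma(\nu,\nu)\le5s$, so Lemma 2.2 gives (7) with $\eta=\sqrt{10s}$. Finally,
$$\langle y^j,v^k\rangle=\ell_j(x^0)-\ell_j(x^k)-\ell_0(x^0)+\ell_0(x^k).$$
By (12), this differs from $c\operatorname{sgn}(j-k)$ by at most $12s$. This proves (6). □

**Theorem 4.1**

(a) *Let $X$ be any finite-dimensional normed space, let $0<\varepsilon\le1$, and let $m>\lambda_X(\varepsilon/4)$ be an integer. With $h=\lceil640m^2/\varepsilon^2\rceil$, Algorithm 4.1 is an $\varepsilon$-solver for $X$. Its cost is at most $\exp(C(m/\varepsilon)^6)$ for an absolute constant $C$.*

(b) *Suppose that the norm is absolute and $r$-convex with constant $\kappa$, where $1<r\le2$. For every $h\ge4$, Algorithm 4.1 is a $C_{r,\kappa}h^{-1/(r'(r'+1))}$-solver of cost at most $\exp(Ch^3)$.*

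*Proof* Suppose that $12s<\varepsilon\le1$ and that $X$ has no $(2^h-1,\varepsilon-12s,\sqrt{10s})$-ladder. By Proposition 4.1 and induction, $\mathcal S_l$ is a $\max\{\varepsilon,1-ls^2\}$-solver. Hence $\mathcal S_{h^2}$ is an $\varepsilon$-solver. In view of (9), it remains to exclude such a ladder.

In (a), we have $\varepsilon-12s\ge\varepsilon/2$, $2m\sqrt{10s}\le\varepsilon/4$ and $2^h-1\ge m$. Lemma 3.1, applied to the first $m$ pairs, would give $\lambda_X(\varepsilon/4)\ge m$.

In (b), apply Proposition 3.1 with $d=h-1$, $\eta=\sqrt{10/h}$ and $\delta=h^{-1/(r'+1)}$. Since $r'\ge2$, it gives $\theta\le C'h^{-1/(r'(r'+1))}$, where $C'$ depends only on $r$ and $\kappa$. Take $\varepsilon$ to be twice this bound plus $12s$. If this exceeds one, the assertion is immediate, since Steps 0 and 2 ensure that every $\mathcal S_l$ is a 1-solver. □

The condition in part (a) is also necessary.

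**Theorem 4.2** *For any family $\mathcal X$ of finite-dimensional normed spaces, the following are equivalent.*

(a) *$\sup_{X\in\mathcal X}\lambda_X(\theta)<\infty$ for every $\theta>0$.*

(b) *For every $\varepsilon>0$, there is $h$ such that Algorithm 4.1 is an $\varepsilon$-solver for all $X\in\mathcal X$.*

(c) *For every $\varepsilon>0$, the spaces in $\mathcal X$ have $\varepsilon$-solvers of uniformly bounded cost.*

(d) *Statement (c) holds when $F$ is restricted to skew-symmetric linear maps and is given in advance, so that only the linear minimizations over $K$ are counted.*

*Proof* Theorem 4.1 gives (a)⇒(b), and (b)⇒(c)⇒(d) is clear.

Suppose that (a) fails for some $\theta\in(0,1]$, and fix $N\ge1$. Choose $X\in\mathcal X$ and $B,v^1,\dots,v^m$ as in Definition 3.1, with $m$ sufficiently large in terms of $N$ and $\theta$. Define $F$ by $\langle F(x),v\rangle=-B(x,v)$. We answer the calls of a method that makes exactly $N$ linear minimizations, adding dummy calls if needed.

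Start with $I=\{1,\dots,m\}$, and put $\delta_i=4^{-i}\theta$. If the $i$th functional $f$ is nonzero, normalize it to $\|f\|_*=1$ and choose a unit vector $e$ with $\langle f,e\rangle=-1$. If $f=0$, take $e=0$. By the pigeonhole principle, we can keep at least a fraction $\delta_i/5$ of $I$ on which $\langle f,v^j\rangle$ varies by at most $\delta_i/2$. Remove the least remaining index $j_i$ from $I$, put
$$z^i=v^{j_i}+\delta_ie,$$
and answer with the first minimizer of $f$ among $z^1,\dots,z^i$.

For large $m$, some index $j$ remains after $N$ calls. Put $z^{N+1}=v^j$. If the $i$th functional $f$ is nonzero and $l>i$, then
$$\langle f,z^l\rangle\ge\langle f,v^{j_i}\rangle-\tfrac34\delta_i>\langle f,z^i\rangle.$$
Thus all answers are valid for both $K'=\operatorname{conv}\{z^1,\dots,z^N\}$ and $K=\operatorname{conv}\{z^1,\dots,z^{N+1}\}$. The returned point $x$ must therefore lie in $K'$, and so
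$$G_K(x)\ge B(x,v^j)\ge\tfrac34\theta.$$
Since $L\le1$ and $\operatorname{diam}K\le\frac52$, the method is not a $(\theta/9)$-solver. Hence (d) fails. □

**Corollary 4.1** *On real symmetric matrices with the spectral norm, Algorithm 4.1 gives an $\varepsilon$-solver whose cost depends only on $\varepsilon$.*

*Proof* Take a bilinear form of norm at most one on the symmetric matrices. Complexify it and compose each argument with $Z\mapsto(Z+Z^\top)/2$. This extends it to all complex matrices with norm at most 4. By the noncommutative Grothendieck inequality [12], a bilinear form on a $C^*$-algebra factors through a Hilbert space with constant at most twice its norm. Apply Lemma 3.2 with $\kappa=8$, and then Theorem 4.1(a). □

The argument also gives an existence theorem that needs neither reflexivity nor compactness. By Lemma 3.2 and Grothendieck's factorization theorem, its hypothesis holds for $c_0$, $C(\Omega)$ and $L_\infty$.

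**Corollary 4.2** *Let $X$ be a real Banach space with $\lambda_X(\theta)<\infty$ for all $\theta>0$. Let $F:X\to X^*$ be monotone and Lipschitz, not necessarily differentiable. For every nonempty bounded convex set $K\subset X$,*
$$\inf_{x\in K}\sup_{u\in K}\langle F(x),x-u\rangle=0.$$

*Proof* Let $c_0$ be the least constant for which this infimum is always at most $c_0LD^2$. Using almost minimizers in $\mathcal S_0$ gives $c_0\le1$. Suppose that $c_0>0$. Put $m=\lambda_X(c_0/4)+1$, and choose $h$ so large that
$$2^h>m,\qquad 12s\le c_0/2,\qquad 4m\sqrt{10s}\le c_0/4.$$

Put $c=c_0+s^2/2$. In Steps 0–2, replace $\mathcal S_l$ by any selection of points satisfying the bound of a $c$-solver. The proofs of Lemma 2.2 and Proposition 4.1 use neither differentiability nor finite dimension, except that the unit vector in Lemma 2.2 must now be almost norming. By the definition of $c_0$, the improvement to $c-s^2$ fails for some problem. We obtain an $(m,c_0/2,\sqrt{10s})$-ladder in which $H$ is only Lipschitz.

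For a finite-dimensional subspace $E$ containing the $v^j$, regard $H$ as a map $E\to E^*$. Mollify it so that the error in (7) at most doubles. The proof of Lemma 3.1 gives a skew form $B_E$ on $E$, of norm at most one, with $B_E(v^j,v^k)\ge c_0/4$ for $j<k$. A pointwise cluster point of these forms, with the subspaces directed by inclusion, is such a form on $X$. This contradicts the choice of $m$. □

## 5 Complexity of the NCP in absolute norms

The converse in Theorem 4.2 hides the feasible set. For the NCP the feasible set is known, so the difficulty must be placed in $F$. Both constructions below choose new directions orthogonal to earlier queries, as in Nemirovsky's resisting oracle [19].

We consider a deterministic method that makes $T-1$ evaluations, at points $a^1,\dots,a^{T-1}$, and returns $a^T\in\mathbb R^n$.

**Lemma 5.1** *Let $T\ge2$ and $n=(1+T^2)^T$. For every such method, there is an affine monotone map $H$, 1-Lipschitz for the $\ell_1$-norm, with a zero $a^*\ge0$, such that*
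$$\|a^*\|_1=1,\qquad\langle H(a^T),a^T-a^*\rangle=\tfrac16.$$

*Proof* Put $S_0=\{1,\dots,n\}$. After seeing $a^j$, we choose $S_j\subset S_{j-1}$ of size $n_j=(1+T^2)^{T-j}$ and a vector $g^j$ such that

$$g^j\perp a^1,\dots,a^j,\qquad g^j=1\ \text{on }S_j,\qquad |g^j|\le1/T\ \text{elsewhere}. \tag{13}$$

To do so, consider the columns $c_i=(a^1_i,\dots,a^j_i)$ for $i\in S_{j-1}$. Repeat the following $Tn_j$ times: among the remaining columns, remove a basis of their span of maximal volume. At most $T^2n_j$ columns are removed, so we may let $S_j$ consist of $n_j$ remaining indices.

By Cramer's rule, each $c_i$ with $i\in S_j$ is a combination of each removed basis with coefficients in $[-1,1]$. Sum over $S_j$ and average over the bases. This expresses $\sum_{i\in S_j}c_i$ through the removed columns, with coefficients of absolute value at most $1/T$, and proves (13).

Put $z_j=\langle g^j,a\rangle$ for $1\le j\le T$, with $z_0=1$ and $z_{T+1}=z_T$. Define
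$$H(a)=\frac16\sum_{j=1}^T(z_{j+1}-z_{j-1})g^j.$$
At $a^i$ we have $z_j=0$ for $j\ge i$. Thus $H(a^i)$ is determined by $g^1,\dots,g^i$, and the answers can be given during the construction.

The matrix of $6H$ is
$$\sum_{j<T}\big(g^j(g^{j+1})^\top-g^{j+1}(g^j)^\top\big)+g^T(g^T)^\top.$$
Its quadratic form is $\langle g^T,\cdot\rangle^2$, so $H$ is monotone.

To bound its entries, first replace each $g^j$ by the indicator of $S_j$. Suppose that two coordinates belong to exactly $\alpha$ and $\beta$ of the sets $S_1,\dots,S_T$. The corresponding entry of the skew sum is then
$$(\min\{\alpha,\beta-1\})_+-(\min\{\alpha-1,\beta\})_+\in\{-1,0,1\}.$$
The last term contributes at most one. Restoring the $g^j$ changes each of the $2T-1$ products by at most $2/T$. All entries therefore have absolute value at most 6, which gives the Lipschitz bound.

Let $a^*$ be the coordinate unit vector supported on $S_T$. All its $z_j$ equal one, so $H(a^*)=0$. Finally,
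$$\langle H(a^T),a^T-a^*\rangle=\tfrac16\langle g^T,a^T-a^*\rangle^2=\tfrac16.\qquad\square$$

**Lemma 5.2** *Let $T\ge10$, $n=T(T+1)$ and $\Lambda=1+4\log T$. For every such method, there is a smooth monotone map $H$, 1-Lipschitz for the $\ell_\infty$-norm, with a zero in $[0,1]^n$, and there is $u\in[0,1]^n$, such that*
$$\langle H(a^T),a^T-u\rangle\ge\frac1{256\Lambda^2}.$$

*Proof* Put $\rho=T^{-4}$ and $\beta=\Lambda T\rho$. Then $\Lambda\ge10$, $4T\beta\le1$ and $8\Lambda\beta\le1$. On the set
$$\Sigma=\Big\{p\in\mathbb R^T:p\ge\rho\mathbf 1,\ \sum_jp_j\le1\Big\},$$
define
$$\Phi_j(p)=\sum_{l\le j}\varphi(p_l)-\varphi'(p_j)R_{j+1},\qquad\varphi(t)=t(2-\log t),\qquad R_j=\sum_{l\ge j}p_l.$$
On $[\rho,1]$ we have $\varphi>0$ and $1\le\varphi'\le\Lambda$.

The off-diagonal part of $D\Phi$ is skew-symmetric. Its diagonal entries are $\varphi'(p_j)+R_{j+1}/p_j\ge R_j/p_j$. Moreover,
$$\sum_j\frac{p_j}{R_j}\le1+\sum_{j<T}\log\frac{R_j}{R_{j+1}}\le\Lambda.$$
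The Cauchy–Schwarz inequality now gives $\langle D\Phi(p)\xi,\xi\rangle\ge\|\xi\|_1^2/\Lambda$.

Consequently, for each $w\in\mathbb R^T$ there is a unique $p(w)\in\Sigma$ with

$$\langle\Phi(p(w))-w,\,p'-p(w)\rangle\ge0\qquad\text{for all }p'\in\Sigma. \tag{14}$$

Adding two instances of (14) gives
$$\langle p(w)-p(w'),w-w'\rangle\ge\|p(w)-p(w')\|_1^2/\Lambda.$$
Let $Q$ be the convolution of $p(\cdot)-\rho\mathbf 1$ with a smooth probability density supported in $[-\beta,\beta]^T$. Then $Q$ is smooth, monotone and $\Lambda$-Lipschitz from $\ell_\infty$ to $\ell_1$. We need three further properties. In their proofs, $w'$ is any point with $\|w'-w\|_\infty\le\beta$.

(i) *If $w_l\le w_k-4\beta$ for all $l>k$, then $Q_l(w)=0$ for all $l>k$.*

Let $p=p(w')$, and suppose that the last index $l$ with $p_l>\rho$ exceeds $k$. Moving a little mass from $l$ to $k$ in (14) gives $\Phi_k(p)-\Phi_l(p)\ge w'_k-w'_l\ge2\beta$. But $R_{l+1}\le T\rho$, so
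$$\Phi_k(p)\le\sum_{j\le l}\varphi(p_j)\le\Phi_l(p)+\beta.$$
This contradiction proves (i).

(ii) *$Q(-2\cdot\mathbf 1)=0$.*

Indeed, $\Phi(\rho\mathbf 1)\ge-\beta\mathbf 1\ge w'$ for $w=-2\cdot\mathbf 1$. Hence $p(w')=\rho\mathbf 1$.

(iii) *There is $\hat w\in[-2,\frac12]^T$ such that $\langle Q(w),w-\hat w\rangle\ge1/(4\Lambda)$ whenever $w_T=1$.*

Take $\hat p=\rho\mathbf 1+e_T/\Lambda$, where $e_T$ is the last coordinate unit vector, and put $\hat w=\Phi(\hat p)$. Then $p(\hat w)=\hat p$. Since $\varphi$ is subadditive,
$$-1-\beta\le\hat w_j\le T\varphi(\rho)+\varphi(1/\Lambda)\le\tfrac12.$$
Monotonicity of $p(\cdot)$ and the bound $\|p(w')-\rho\mathbf 1\|_1\le1$ give
$$\langle p(w')-\rho\mathbf 1,w-\hat w\rangle\ge\frac{w'_T-\hat w_T}{\Lambda}-\beta\ge\frac1{2\Lambda}-2\beta\ge\frac1{4\Lambda}.$$
Averaging over $w'$ proves (iii).

Now split the $n$ coordinates into $T$ blocks of size $T+1$. After seeing $a^j$, choose $g^j$ supported on block $j$ and orthogonal to $a^1,\dots,a^j$. Normalize it and choose its sign so that $\|g^j\|_1=1$ and $\|(g^j)_+\|_1\ge\frac12$. Define
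$$w_j(a)=1+4(T-j)\beta-8\langle g^j,a\rangle,\qquad H(a)=-\frac1{8\Lambda}\sum_jQ_j(w(a))g^j.$$
This map is smooth, monotone and 1-Lipschitz. By orthogonality and (i), $H(a^i)$ is determined by $g^1,\dots,g^i$. The answers can again be given during the construction.

Every point of $[-2,1]^T$ equals $w(u)$ for some $u\in[0,1]^n$. By (ii), $H$ has a zero in $[0,1]^n$. Choose $u$ with $w(u)=\hat w$. Since $w_T(a^T)=1$, (iii) gives
$$\langle H(a^T),a^T-u\rangle=\frac1{64\Lambda}\langle Q(w(a^T)),w(a^T)-\hat w\rangle\ge\frac1{256\Lambda^2}.\qquad\square$$

**Theorem 5.1** *Fix an absolute norm on the finitely supported sequences, and let $N(\varepsilon)$ be the deterministic evaluation complexity defined in Sect. 1.*

(a) *If the norm contains neither $\ell_1$-blocks nor $\ell_\infty$-blocks, then $N(\varepsilon)\le\varepsilon^{-C}$ for all small $\varepsilon$.*

(b) *If it contains $\ell_\infty$-blocks but no $\ell_1$-blocks, then for all small $\varepsilon$,*
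$$\exp(c\,\varepsilon^{-1/2})\le N(\varepsilon)\le\exp(\varepsilon^{-C}).$$

(c) *If it contains $\ell_1$-blocks, then $N(\varepsilon)=\infty$ for $\varepsilon<1/24$, even for affine maps.*

*Here $c>0$ is an absolute constant and $C$ depends on the norm.*

*Proof* For the upper bounds, take $K=\{x\ge0:\|x\|\le2\}$. Its diameter is at most 4, and by Lemma 2.1(b) it suffices to make $G_K\le\varepsilon/2$. The upper bound in (b) follows from Lemma 2.3(a) and Theorem 4.1(b).

For (a), we use derivative-free descent on a regularized gap function, in the manner of Fukushima [8]. Take $\omega,q,\gamma$ from Lemma 2.3(b), and put $\tau=\varepsilon/12$. Let $U(y)$ minimize $\langle y,\cdot\rangle+\tau\omega$ over $K$, and define
$$\Theta(x)=\max_{u\in K}\{\langle F(x),x-u\rangle+\tau\omega(x)-\tau\omega(u)\}.$$
Then $|\Theta-G_K|\le\tau$ on $K$. Comparing $U(y)$ and $U(y')$ with their midpoint gives
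$$4\tau\gamma\|U(y)-U(y')\|^{q-1}\le\|y-y'\|_*.$$

Set $t=\gamma\tau^q$, $u=U(F(x))$, $x^+=(1-t)x+tu$ and $u^+=U(F(x^+))$. Then $\|F(x^+)-F(x)\|_*\le4t$, and hence $\|u-u^+\|\le\tau$. Convexity and monotonicity give
$$\langle F(x^+),x^+-u\rangle+\tau\omega(x^+)-\tau\omega(u)\le(1-t)\Theta(x).$$
The minimality of $u$ gives
$$\langle F(x^+),u-u^+\rangle+\tau\omega(u)-\tau\omega(u^+)\le\langle F(x^+)-F(x),u-u^+\rangle\le4t\tau.$$
Adding these inequalities yields $\Theta(x^+)\le(1-t)\Theta(x)+4t\tau$. Start from $\mathcal S_0(K)$, where $\Theta\le17$. After $\lceil t^{-1}\log(17/\tau)\rceil$ steps we have $G_K\le6\tau=\varepsilon/2$. This proves (a).

For the lower bounds, take blocks $b^1,\dots,b^k$ as in (5), where $k$ is the dimension in Lemma 5.1 or 5.2. Put $Ja=\sum_ia_ib^i$. We construct a linear map $P$, with $(Px)_i=\langle f^i,x\rangle$, such that
$$PJ=I,\qquad\|Px\|_p\le2\|x\|.$$
For $p=\infty$, choose $f^i$ supported on the support of $b^i$, with $\langle f^i,b^i\rangle=1$ and $\|f^i\|_*\le2$. For $p=1$, the Hahn–Banach theorem gives $f$ with $\|f\|_*\le2$ and $\langle f,b^i\rangle=1$ for all $i$. Let $f^i$ be its restriction to the support of $b^i$. Then $\|Px\|_1\le\langle|f|,|x|\rangle\le2\|x\|$.

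For a map $H$ as in either lemma, put
$$F(x)=\tfrac14P^\top H(Px).$$
This map satisfies (2) with $L=1$. The map $J$ sends the specified zero of $H$ to a solution of the NCP of norm at most one. A method for $F$ induces a method for $H$, by applying $P$ to its queries and its output. For $u\ge0$ with $\|u\|_p\le1$, Lemma 2.1(a) gives
$$\Psi(x)\ge\langle F(x),x-Ju\rangle=\tfrac14\langle H(Px),Px-u\rangle.$$

For $p=1$, Lemma 5.1 forces $\Psi\ge1/24$ after any fixed number of evaluations. This proves (c). For $p=\infty$, Lemma 5.2 forces
$$\Psi\ge\frac1{1024(1+4\log T)^2}$$
after $T-1$ evaluations. This proves the lower bound in (b). □

## 6 Conclusions

For deterministic methods and maps that are monotone and Lipschitz on the whole space, dimension-free solvability is decided by a linear property of the norm. For variational inequalities over sets given by a linear minimization oracle, the property is a uniformly finite ladder index. For the NCP in an absolute norm, it is the absence of $\ell_1$-blocks. In the latter setting no norm has a complexity between polynomial and stretched exponential.

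Algorithm 4.1 establishes these boundaries but is far too expensive for computation. We have not determined the exact exponent in Theorem 5.1(b), and our bound for the spectral norm is doubly exponential in a power of $1/\varepsilon$. Randomized methods are not treated here.
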